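# Back-and-forth observers for a wave source: how punctual must the sweeps be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The observer of Chapouly and Mirrahimi recovers a time-harmonic source on a string by sweeping a boundary record forwards and backwards. One Lyapunov function decreases in both directions, so the observer may also turn back inside the record. We ask whether it then still converges. We assume exact data, a nonzero forcing frequency and a record of length at least 2. If the $n$-th sweep is delayed by $O(n^{-1/4})$, or has $O(\log n)$ extra turns, the estimates converge in $H^1$. However, every nonzero source admits a schedule with delays $O(n^{-1/4}\log^{15}n)$ and $O(\log^{20}n)$ extra turns for which they converge uniformly but not in $H^1$. The exponent $1/4$ is therefore sharp. The optimal powers of the logarithm remain open.

## I. INTRODUCTION

Back-and-forth observers were introduced by Auroux and Blum [2]. Their convergence was proved by Ramdani, Tucsnak and Weiss [12] under exact observability, and by Haine [5], on the observable part of the state, for skew-adjoint generators. Aalto [1] lets the gain vary between sweeps for exactly observable systems. Brivadis, Andrieu, Serres and Gauthier [3] prove weak convergence for time-varying systems, and strong convergence under further assumptions. In all these works the data are read from one end to the other.

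Chapouly and Mirrahimi [4] apply the method to
$$
\begin{cases}
u_{tt}-u_{xx}=q(x)\cos(\omega t), & (t,x)\in(0,T)\times(0,1),\\
u(t,0)=u(t,1)=0,\\
u(0,\cdot)=u_t(0,\cdot)=0,\\
y(t)=u_x(t,0),
\end{cases}\tag{1}
$$
where $q$ is to be found from $y$. Their observer has two gains $\gamma_1,\gamma_2$, and is designed so that the same Lyapunov function decreases in both directions of time. Hence it remains stable if it goes back to reread part of the record before finishing a sweep. Does it remain convergent?

We call *clock* a continuous piecewise affine map $\theta:[0,\infty)\to[0,T]$ with slopes $\pm1$, with $\theta(0)=0$, which has finitely many turns in bounded intervals and visits both endpoints infinitely often. At time $t$ the observer reads $y(\theta(t))$. Let $t_0=0$, and let $t_n$ be the first time after $t_{n-1}$ at which $\theta$ reaches the opposite endpoint. The $n$-th *sweep* is the restriction of $\theta$ to $[t_{n-1},t_n]$. It has $m_n$ turns in $(t_{n-1},t_n)$, and its *delay* is
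$$\delta_n=t_n-t_{n-1}-T\le Tm_n .$$
The *regular clock*, used in [4], has $m_n=\delta_n=0$. The estimate of $q$ at time $t_{2n}$ is denoted by $\hat q_n$.

Throughout, $\omega\neq0$, $T\ge2$, $\gamma_1,\gamma_2>0$ and $q\in H^1_0(0,1)$. All functions are real, and the data are exact. We prove the following.

**Claim 1.**

1. *If the delays are bounded, then $\hat q_n\to q$ uniformly.*
2. *If $\delta_n=O(n^{-1/4})$, or if $m_n=O(\log n)$, then $\hat q_n\to q$ in $H^1(0,1)$.*
3. *For every $q\ne0$ there is a clock with $\delta_n=O(n^{-1/4}\log^{15}n)$ and $m_n=O(\log^{20}n)$ such that $\hat q_n\not\to q$ in $H^1(0,1)$.*

*In particular, the condition $\delta_n=O(n^{-\alpha})$ guarantees convergence in $H^1$ if and only if $\alpha\ge1/4$.*

**Remark 1.** The clock in 3 reads the whole record at each sweep, and its delays tend to zero. The smoothness of $q$ offers no protection. The assumption $\omega\neq0$ is needed, since the Lyapunov function of [4] is constant when $\omega=0$.

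The exponent has a simple explanation. An error of unit energy and width $h$ produces an output of size $h^{3/2}$. A regular sweep removes an energy of order $h^4$ from it, so it survives about $h^{-4}$ sweeps. Rereading the corresponding part of the record for a total time $h^{-3}$ can change its shape. This amounts to a delay $h\approx n^{-1/4}$ per sweep. The main difficulty is to use that time to narrow the error while dissipating almost nothing.

To our knowledge, this question has not been studied. Hante, Sigalotti and Tucsnak [6] give sufficient conditions for weak and strong stability under intermittent damping. A closer analogue concerns products of finitely many orthogonal projections. These converge strongly in any quasi-periodic order, by Sakai [13], but not in every order, by Paszkiewicz [11] and Kopecká and Paszkiewicz [10]. From those counterexamples, which go back to Hundal [8], we borrow the idea of a sequence of slow and almost lossless rotations. There the subspaces are built for the purpose, whereas here the equation is given and only the clock can be chosen. Our convergence proof adapts the argument of Jones [9] for greedy algorithms.

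Section II reduces the error dynamics to an equation with a rank-one right-hand side. Section III proves parts 1 and 2 of Claim 1, and Section IV constructs the clock of part 3. Unless stated otherwise, positive constants $C$ depend only on $\omega,T,\gamma_1,\gamma_2$.

## II. AN EQUIVALENT ERROR EQUATION

Let $w$ solve the homogeneous Dirichlet wave equation with initial data $(q,0)$. Then $u(t)=\omega^{-1}\int_0^t\sin(\omega(t-s))\,w(s)\,ds$, so that
$$\ddot y+\omega^2y=w_x(t,0),\qquad y(0)=\dot y(0)=0 .$$
This is the cascade used in [4]. With $Y=y\circ\theta$, the observer of [4] run along $\theta$ is
$$
\begin{cases}
\hat W^1_t=\dot\theta\,\hat W^2,\qquad \hat W^2_t=\dot\theta\,\hat W^1_{xx},\qquad \hat W^1(t,1)=0,\\
\hat W^1(t,0)=\gamma_1(\hat Z_1-Y)+\gamma_1\gamma_2\int_0^t(\hat Z_1-Y)\,ds,\\
\dot{\hat Z}_1=\dot\theta\,\hat Z_2-\gamma_2(\hat Z_1-Y),\\
\dot{\hat Z}_2=\dot\theta\,\big(-\omega^2\hat Z_1+\hat W^1_x(t,0)\big),
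\end{cases}\tag{2}
$$
with zero initial data, and $\hat q_n=\hat W^1(t_{2n},\cdot)$. The error
$$X(t)=(\hat W^1,\hat W^2,\hat Z_1,\hat Z_2)(t)-(w,w_t,y,\dot y)(\theta(t))$$
solves (2) with $Y=0$ and $X(0)=(-q,0,0,0)$. Solutions are understood in the mild sense.

### A. Well-posedness

Let $H^1_r=\{v\in H^1(0,1):v(1)=0\}$ and $\mathcal H=H^1_r\times L^2(0,1)\times\mathbb R^2$. For $f=(f_1,f_2,f_3,f_4)\in\mathcal H$, set
$$
\|f\|^2=\kappa\Big(\int_0^1(f_1'^2+f_2^2)\,dx+\gamma_1\omega^2f_3^2+\gamma_1f_4^2\Big),\qquad \kappa=\frac1{\gamma_1\gamma_2\omega^2}.
$$
The Lyapunov function of [4] is $\mathcal V=\|X\|^2/(2\kappa)$. Define
$$Af=(f_2,\ f_1'',\ f_4,\ -\omega^2f_3+f_1'(0))$$
for $f\in\mathcal H$ with $f_1\in H^2$, $f_2\in H^1_r$ and $f_2(0)=\gamma_1f_4$. The vector $c_0=(0,0,\gamma_2,0)$ belongs to $D(A)$, and it satisfies $\langle c_0,f\rangle=f_3$ and $\|c_0\|^2=\gamma_2$.

**Proposition 1.** *The operator $A$ is skew-adjoint. With $c(\tau)=e^{-\tau A}c_0$, the error is $X(t)=e^{\theta(t)A}e(t)$, where*
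$$
\dot e=-r(t)\,c(\theta(t)),\qquad r(t)=\langle c(\theta(t)),e(t)\rangle,\qquad e(0)=X(0).\tag{3}
$$
*In particular $\frac{d}{dt}\|e\|^2=-2r^2$, and $\hat q_n-q$ is the first component of $e(t_{2n})$.*

*Proof.* Integration by parts gives $\langle Af,f\rangle=0$. Each equation $(I\pm A)f=g$ reduces to an equation for $f_1-f_1''$ with $f_1(1)=0$ and the coercive Robin condition $f_1'(0)=\gamma_1^{-1}(1+\omega^2)f_1(0)+\text{const}$. So $I\pm A$ are onto, and $A$ is skew-adjoint.

Differentiating the boundary condition at $x=0$ turns the error system into $\dot X=\dot\theta AX-\langle c_0,X\rangle c_0$. Conversely, the bounded functional $J(f)=f_1(0)-\gamma_1f_3$ vanishes on the range of $A$ and at $X(0)$. Mild solutions therefore satisfy $J(X(t))=\gamma_1\gamma_2\int_0^tX_3\,ds$, which is that boundary condition. The substitution $X=e^{\theta A}e$ gives (3). ∎

We shall use (3) for arbitrary initial data in $\mathcal H$. Its propagators are contractions. The curve $c$ is Lipschitz, because $c_0\in D(A)$.

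### B. The output map

Set $\Psi f(\tau)=\langle c(\tau),f\rangle$, and
$$
P(s)=s^2+\gamma_1s+\omega^2,\qquad \mathcal L=\frac\kappa2P(-\partial)P(\partial)=\frac\kappa2\big(\partial^4+(2\omega^2-\gamma_1^2)\partial^2+\omega^4\big).
$$
Norms $\|\Psi f\|_p$ are taken in $L^p(0,T)$.

**Proposition 2.** *The map $\Psi$ is an isomorphism from $\mathcal H$ onto $H^2(0,2)$, and*
$$
\|\Psi f\|_\infty\le C\|\Psi f\|_2^{3/4}\|f\|^{1/4},\qquad \|f_1\|_{L^2}^2\le C\|\Psi f\|_2\|f\|.\tag{4}
$$
*For $\rho\in H^2_0(0,1)$, extended by zero, let $F\rho\in\mathcal H$ be defined by $\Psi F\rho=\rho$ on $[0,2]$. Then*
$$
\|F\rho\|\le C\|\rho''\|_2,\qquad \|\Psi F\rho\|_2\le C\|\rho\|_2,\qquad (F\rho)_1'=\tfrac12P(\partial)\rho .\tag{5}
$$
*If $\rho\in C_c^\infty(0,1)$, then*
$$
F\rho=\int_0^1\mathcal L\rho(\tau)\,c(\tau)\,d\tau .\tag{6}
$$

*Proof.* Let $f\in D(A)$, and write $e^{\tau A}f=(v,v_\tau,z,z')$, so that $z=\Psi f$. The boundary relations give $P(\pm\partial)z=(v_x\pm v_\tau)(\tau,0)$. We follow the characteristics, using $v_\tau(\tau,1)=0$. For $0<x<1$ and $\tau>0$, this gives
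$$
\begin{gathered}
P(\partial)z(x)=(f_1'+f_2)(x),\qquad P(\partial)z(2-x)=(f_1'-f_2)(x),\\
P(\partial)z(\tau+2)=P(-\partial)z(\tau).
\end{gathered}\tag{7}
$$
Moreover $z(0)=f_3$ and $z'(0)=f_4$. Hence
$$
\|f\|^2=\kappa\Big(\frac12\int_0^2|P(\partial)z|^2d\tau+\gamma_1\omega^2z(0)^2+\gamma_1z'(0)^2\Big).\tag{8}
$$
These identities extend to $\mathcal H$ by density. They show that $\Psi$ is an isomorphism onto $H^2(0,2)$, and that it is bounded into $H^2(0,T)$. Since $f_1(x)=-\frac12\int_x^{2-x}P(\partial)z$, we also have $\|f_1\|_{L^2}\le C\|z\|_{H^1(0,2)}$. Both inequalities in (4) now follow by interpolation between $L^2$ and $H^2$.

The first and last assertions in (5) follow from (8) and (7). For the second, extend $z=\Psi F\rho$ by zero to $\tau<0$, and let $E$ be the causal fundamental solution of $P(\partial)$. Its derivative $E'$ is locally bounded. As $P(-\partial)=P(\partial)-2\gamma_1\partial$, (7) gives
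$$z=\rho+(z-2\gamma_1E'*z)(\cdot-2).$$
Induction over intervals of length 2 yields $\|z\|_{L^2(0,T)}\le C\|\rho\|_2$.

Finally, polarizing (8) and integrating by parts gives $\langle F\rho,f\rangle=\int\mathcal L\rho\,\Psi f$ for all $f$. This is (6). ∎

## III. ASYMPTOTIC ANALYSIS

The next theorem contains parts 1 and 2 of Claim 1.

**Theorem 1.** *For every clock,*
$$
\sum_{n\ge1}\frac{\|\hat q_n-q\|_{L^2}^4}{1+\delta_{2n}}\le C\|q\|_{H^1}^4 .\tag{9}
$$
*In particular $\hat q_n\to q$ uniformly if the delays are bounded. Moreover $\mathcal V(t)\to0$, and hence $\hat q_n\to q$ in $H^1$, under either of the conditions*

(a) $\ \delta_1+\dots+\delta_n=O(n^{3/4}\log^{7/4}n)$,

(b) $\ m_1+\dots+m_n=O(n\log n)$.

*Proof of Theorem 1.* Write $e_n=e(t_n)$ and $d_n=\int_{t_{n-1}}^{t_n}r^2dt$, so that $\sum d_n\le\frac12\|e_0\|^2$. Let $N_n(\tau)$ be the number of times the $n$-th sweep passes through $\tau$. This is its *occupation function*: for bounded $g$,
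$$\int_{t_{n-1}}^{t_n}g(\theta(t))\,dt=\int_0^Tg\,N_n\,d\tau .$$
Almost everywhere $1\le N_n\le m_n+1$, and $\int_0^T(N_n-1)=\delta_n$.

During the $n$-th sweep, (3) gives $\|e(t)-e_n\|^2\le\gamma_2(T+\delta_n)d_n$. Therefore
$$|\Psi e_n(\theta(t))|^2\le2r(t)^2+2\gamma_2^2(T+\delta_n)d_n .$$
Dividing by $N_n(\theta(t))$ and integrating over the sweep, we obtain
$$
\|\Psi e_n\|_2^2\le C(1+\delta_n)\,d_n .\tag{10}
$$
Together with (4), this proves (9). Since $\hat q_n-q$ is bounded in $H^1$, convergence in $L^2$ implies uniform convergence.

Assume now (a) or (b). In the rest of this proof, constants may also depend on $q$ and on the clock. By (3),
$$
\|e_n\|^2=\langle e_0,e_n\rangle-I_n,\qquad I_n=\int_0^{t_n}r(t)\,\Psi e_n(\theta(t))\,dt .\tag{11}
$$
For $j\ge0$, let $B_j$ be the set of integers in $(2^{j-1},2^j]$, and put
$$E_j=\sum_{k\in B_j}d_k,\qquad G_j=\sum_{i\le j}2^{-(j-i)/4}\sqrt{E_i}.$$
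We have $E_j\le G_j^2$. By Young's inequality $(G_j)\in\ell^2$, so $\liminf jG_j^2=0$. For $n\in B_j$, the Cauchy–Schwarz inequality gives
$$
|I_n|\le\sum_{i\le j}\sqrt{E_i}\,\Big(\sum_{k\in B_i}\int_0^TN_k|\Psi e_n|^2d\tau\Big)^{1/2}.\tag{12}
$$

*Case (a).* The inner sum in (12) is at most $2^i\|\Psi e_n\|_2^2+C2^{3i/4}j^{7/4}\|\Psi e_n\|_\infty^2$. Thus
$$|I_n|\le CG_j\big(2^{j/2}\|\Psi e_n\|_2+2^{3j/8}j^{7/8}\|\Psi e_n\|_\infty\big).$$
For large $j$, at least half of the indices in $B_j$ have $\delta_n\le1$. One of these, $n=n(j)$, has $d_n\le4\cdot2^{-j}E_j$. For this index, (10) and (4) give
$$\|\Psi e_n\|_2\le C2^{-j/2}G_j,\qquad \|\Psi e_n\|_\infty\le C2^{-3j/8}G_j^{3/4}.$$
Hence $|I_{n(j)}|\le C\big(G_j^2+(jG_j^2)^{7/8}\big)$.

*Case (b).* The inner sum is at most $Cj2^i\|\Psi e_n\|_2^2$, so $|I_n|\le CG_j(j2^j)^{1/2}\|\Psi e_n\|_2$. At least half of the indices in $B_j$ have $\delta_n\le Tm_n\le Cj$. As before, one of them satisfies $\|\Psi e_{n(j)}\|_2\le C(j2^{-j})^{1/2}G_j$. Hence $|I_{n(j)}|\le CjG_j^2$.

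In both cases $\|\Psi e_{n(j)}\|_2\to0$. The sequence $(e_{n(j)})$ is bounded and $\Psi$ is injective, so $e_{n(j)}\rightharpoonup0$. By (11), $\liminf\|e_{n(j)}\|=0$. Since $\|e(t)\|$ is nonincreasing, it tends to zero. ∎

## IV. CLOCK DESIGN

This section proves part 3 of Claim 1, in the following form.

**Theorem 2.** *For every nonzero $q\in H^1_0(0,1)$ and every $\varepsilon>0$, there is a clock such that*
$$
\delta_n\le\varepsilon\,n^{-1/4}\log^{15}(n+1)\quad(n\ge1),\qquad m_n=O(\log^{20}n),
$$
*and $\limsup\|\hat q_n-q\|_{H^1}>0$. In particular $\mathcal V(t)$ has a positive limit.*

We first show that one sweep can change the error from approximately $F\rho$ to approximately $F(\rho+\psi)$. The cost is small if $\mathcal L\psi$ has small mass and is carried by points where $\rho$ is small. We then shrink a bump by a sequence of such changes, and repeat this at all scales.

A *profile* is a compactly supported $C^2$ function on $\mathbb R$ whose fourth derivative is a finite measure. For a measure $\nu$, $|\nu|$ is its variation and $\|\nu\|_1$ is the mass of $|\nu|$. We fix a smooth $\varphi\ge0$, supported in $[-1,1]$, with integral 1, and write $g^\ell=g*\ell^{-1}\varphi(\cdot/\ell)$.

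### A. One sweep

**Proposition 3.** *Let $\rho,\psi$ be profiles supported in $[\frac14,\frac34]$, and let $\nu=\mathcal L\psi$. Let $0<\ell<\frac18$, and let $\eta>0$ satisfy $\|\nu\|_1\le\eta$. In either direction, there is a sweep with delay at most $C\|\nu\|_1/\eta$ and with at most $C\|\nu\|_1/(\ell\eta)$ turns, whose propagator $U$ satisfies, for all $e\in\mathcal H$,*
$$
\|Ue-F(\rho+\psi)^\ell\|^2\le\|e-F\rho^\ell\|^2+C\|\rho\|_2^2+C\int\big(|\rho|+\eta+\ell\|\rho'\|_\infty\big)\,d|\nu| .\tag{13}
$$

*Proof.* Let $e(t)$ solve (3), and let $f(t)$ solve $\dot f=\beta(t)\,c(\theta(t))$ for some scalar function $\beta$. With $r_f=\langle c(\theta),f\rangle$, we have
$$
\frac d{dt}\|e-f\|^2=-2(r+\beta)(r-r_f)\le\tfrac12(\beta+r_f)^2\le\beta^2+r_f^2 .\tag{14}
$$
It remains to choose the sweep and $\beta$.

Put $g=\nu^\ell$, and consider the cells $I=[k\ell,(k+1)\ell]$, $k\in\mathbb N$, that meet its support. They lie in $(0,1)$. Set
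$$g_I=\max_I|g|,\qquad \rho_I=\max_I|\rho^\ell|,\qquad k_I=\Big\lfloor\frac{g_I}{\rho_I+\eta}\Big\rfloor .$$
Let $I^*$ be the interval with the same centre as $I$ and length $3\ell$. Then $\ell g_I\le C|\nu|(I^*)$, and $\rho_I\le|\rho|+3\ell\|\rho'\|_\infty$ on $I^*$. Consequently $\sum k_I\le C\|\nu\|_1/(\ell\eta)$, and
$$
\Sigma:=\sum_I\ell g_I(\rho_I+\eta)\le C\int\big(|\rho|+\eta+\ell\|\rho'\|_\infty\big)\,d|\nu| .
$$

Let the sweep make $k_I$ additional round trips across each cell $I$. It has $2\sum k_I$ turns and delay $2\ell\sum k_I$, as required. In particular its duration is at most $C$. Its occupation function $N$ equals $2k_I+1$ on $I$, and 1 outside the cells.

Take $\beta=(g/N)\circ\theta$, and start $f$ from $F\rho^\ell$. By (6), $f$ ends at
$$F\rho^\ell+\int g\,c\,d\tau=F(\rho+\psi)^\ell .$$
Since $2k_I+1\ge g_I/(\rho_I+\eta)$,
$$\int\beta^2dt=\int g^2/N\,d\tau\le\Sigma .$$
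Throughout the sweep, $\|f(t)-F\rho^\ell\|\le\sqrt{\gamma_2}\,\|\nu\|_1$. Using (5) and $k_I\rho_I\le g_I$, we get
$$
\int r_f^2dt\le2\int_0^TN|\Psi F\rho^\ell|^2d\tau+C\|\nu\|_1^2\le C\|\rho\|_2^2+4\Sigma+C\eta\|\nu\|_1 .
$$
Integrating (14) gives (13). ∎

### B. Shrinking a bump

Write $[x]$ for the Dirac mass at $x$, and let $(\sigma_0,\dots,\sigma_4)=(1,-4,6,-4,1)$. The cubic B-spline $R(x)=\frac16\sum\sigma_i(x-i)_+^3$ is supported in $[0,4]$. For an integer $L\ge5$, put
$$R^\sharp(x)=-\tfrac18R(4(x-L)).$$
This bump is four times narrower than $R$, and its second derivative has the same $L^2$ norm. Also,
$$R''''=\sum\sigma_i[i],\qquad (R^\sharp)''''=-8\sum\sigma_i[L+i/4].$$

**Proposition 4.** *There are profiles $p_0=R,\ p_1,\dots,\ p_{12L^4}=R^\sharp$, supported in $[-2L^3,2L^3]$, such that, with $\psi_k=p_{k+1}-p_k$,*
$$
\|p_k\|_\infty\le CL^2,\qquad \|p_k'\|_\infty\le C,\qquad \|\psi_k''''\|_1\le CL^{-4},\tag{15}
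$$
$$
\int(|p_k|+|p_{k+1}|)\,d|\psi_k''''|\le CL^{-5}.\tag{16}
$$
*The constant is independent of $k$ and $L$.*

*Proof.* We follow the rotation $\Gamma_s=aR+bR^\sharp$, where $a=\cos s$, $b=\sin s$ and $0\le s\le\pi/2$. We split $(\partial_s\Gamma_s)''''$ into six measures, each carried by almost collinear points of the graph of $\Gamma_s$. Subtracting an affine function, cut off far away, then brings these points close to zero.

*The six measures.* Fix $s$. For $0\le i\le4$, set
$$
z_i=\frac{b\,i+8a(L+i/4)}{b+8a},\qquad \mu_i=-\sigma_i\big(b[i]+8a[L+i/4]-(b+8a)[z_i]\big).
$$
Set also $\mu_5=-(b+8a)\sum_{i=0}^4\sigma_i[z_i]$. Then $\sum_{i=0}^5\mu_i=(\partial_s\Gamma_s)''''$. Each $\mu_i$ has bounded mass and is supported in $[0,L+1]$.

Each $\mu_i$ annihilates affine functions. For $i\le4$ this follows from the definition of $z_i$. For $\mu_5$ it holds because $z_i$ is affine in $i$ and $\sum\sigma_i=\sum i\sigma_i=0$.

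For $i\le4$, let $\lambda_i$ be the affine function equal to $\Gamma_s$ at $i$ and at $L+i/4$, and let $\lambda_5=0$. Then $\lambda_0=0$, $|\lambda_i'|\le C/L$ and $|\lambda_i(0)|\le C$. Since
$$\Gamma_s(i)=aR(i),\qquad \Gamma_s(L+i/4)=-bR(i)/8,$$
we have $\lambda_i(z_i)=0$ for $i\le4$.

Next, $|\Gamma_s(z_i)|\le C/L$. Indeed:

- if $z_i\le4$, then $8aL\le4(b+8a)\le36$ and $\Gamma_s(z_i)=aR(z_i)$;
- if $z_i\ge L$, then $bL\le4b+8a\le12$ and $\Gamma_s(z_i)=bR^\sharp(z_i)$;
- otherwise $\Gamma_s(z_i)=0$.

We conclude that
$$
|\Gamma_s-\lambda_i|\le C/L\quad\text{on }\operatorname{supp}\mu_i,\qquad 0\le i\le5 .\tag{17}
$$

Let $\phi_i(x)=\frac16\int(x-x')_+^3\,d\mu_i(x')$. Then $\phi_i''''=\mu_i$ and $\sum\phi_i=\partial_s\Gamma_s$. The function $\phi_i$ vanishes for $x\le0$ and is affine for $x\ge L+1$, with $|\phi_i''|\le CL$. With $\Delta=\pi/(2L^4)$, it follows that
$$
|\Delta\phi_i'|\le CL^{-2},\qquad |\Delta\phi_i(x)|\le CL^{-2}|x| .\tag{18}
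$$

*From $\Gamma_s$ to $\Gamma_{s+\Delta}$.* Let $\chi(x)=\chi_0(x/L^3)$, where $\chi_0\in C_c^\infty(-2,2)$ equals 1 on $[-1,1]$. For $0\le i\le5$, define
$$
v_i=\Gamma_s+\chi\Big(\Delta\sum_{l<i}\phi_l-\lambda_i\Big),\qquad v_i^+=v_i+\Delta\chi\phi_i .
$$
Then $v_0=\Gamma_s$ and $v_5^+=\Gamma_s+\Delta\,\partial_s\Gamma_s$. We use the twelve steps
$$v_0\to v_0^+\to v_1\to v_1^+\to\dots\to v_5\to v_5^+\to\Gamma_{s+\Delta}.$$
By (18) and the bounds on $\lambda_i$, all these profiles satisfy the first two estimates in (15).

To check the other estimates, let $g$ be affine on each component of $D=\{L^3\le|x|\le2L^3\}$, with $|g'|\le\xi$ and $|g|\le C\xi L^3$ there. Then $\int_D|(\chi g)''''|\le C\xi L^{-6}$. There are three kinds of steps.

- For $v_i^+\to v_{i+1}$, the increment is $\chi(\lambda_i-\lambda_{i+1})$. Its fourth derivative is carried by $D$ and has mass at most $CL^{-7}$. The integral in (16) is at most $CL^2L^{-7}$.
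- For $v_i\to v_i^+$, the fourth derivative of the increment is $\Delta\mu_i$ plus a measure on $D$ of mass at most $CL^{-8}$. On $\operatorname{supp}\mu_i$, both profiles are $O(1/L)$, by (17) and (18). The integral is at most $C\Delta/L+CL^{-6}$.
- In the last step, the increment is a combination of $R$ and $R^\sharp$ with coefficients $O(\Delta^2)$. Both profiles are bounded by $C$, so the integral is at most $C\Delta^2$.

Thus (15) and (16) hold for every step. Concatenating over $s=0,\Delta,\dots,(L^4-1)\Delta$ finishes the proof. ∎

### C. Proof of Theorem 2

**Step 1: an error that survives.** Let $j_0$ be a large integer. The constants below do not depend on it. For $j\ge j_0$, set
$$h_j=4^{-j},\qquad L_j=j^2,\qquad \tau_{j_0}=\tfrac12,\qquad \tau_{j+1}=\tau_j+L_jh_j,$$
$$S_jg(\tau)=(-1)^jh_j^{3/2}\,g\big((\tau-\tau_j)/h_j\big),\qquad R_j=S_jR .$$
If $R^\sharp$ is defined with $L=L_j$, then $S_jR^\sharp=R_{j+1}$. For $j_0$ large, all the profiles $S_jp_k$ are supported in $[\frac14,\frac34]$.

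Stage $j$ of the clock will take $FR_j$ approximately to $FR_{j+1}$. Write $h=h_j$ and $L=L_j$, and put
$$M=\lceil h^{-4}L^{-12}\rceil,\qquad \ell=h/L,\qquad \eta=h^{3/2}/L .$$
For $j_0$ large, $M\le2h^{-4}L^{-12}$ and $hL^9$ is as small as we wish. Divide each step of Proposition 4 into $M$ equal parts. Each part is assigned one sweep, given by Proposition 3 with
$$\rho=S_j\Big(p_k+\frac iM\psi_k\Big),\qquad \psi=\frac1MS_j\psi_k,\qquad 0\le i<M .$$
The stage has $n_j=12L^4M$ sweeps, in alternating directions. This number is even, so the stage starts and ends at $\theta=0$.

By (15), $\|\psi''''\|_1\le Ch^{-3/2}L^{-4}/M$. The support of $\psi$ lies in an interval of length $4hL^3$, so
$$\|\psi\|_1+\|\psi''\|_1\le Ch^2L^6\|\psi''''\|_1 .$$
Therefore $\nu=\mathcal L\psi$ satisfies
$$\|\nu\|_1\le Ch^{-3/2}L^{-4}/M,\qquad \|\nu\|_1/\eta\le ChL^9\le1 .$$
So Proposition 3 applies, and each sweep of stage $j$ has
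$$
\text{delay}\ \le C4^{-j}j^{18},\qquad \text{number of turns}\ \le Cj^{20}.\tag{19}
$$

We now bound the remainder in (13). By (15),
$$\|\rho\|_2^2\le Ch^4L^7\le CL^{-5}/M,\qquad \ell\|\rho'\|_\infty\le C\eta,\qquad \eta\|\nu\|_1\le CL^{-5}/M .$$
The integral in (16) is invariant under $S_j$. Adding the lower order terms of $\mathcal L$, we get
$$\int|\rho|\,d|\nu|\le C(L^{-5}+h^2L^4)/M\le CL^{-5}/M .$$
The remainders over the whole stage thus add up to at most $C/L$. Hence the propagator $U_j$ of the stage satisfies
$$
\|U_je-FR_{j+1}^\ell\|^2\le\|e-FR_j^\ell\|^2+C/L_j .\tag{20}
$$
Since $R'''\in L^2$, (5) also gives $\|F(R_i^\ell-R_i)\|\le C\ell/h=C/L_j$ for $i=j,j+1$.

Let $\theta^*$ be the clock formed by the stages $j_0,j_0+1,\dots$, and solve (3) with $e(0)=FR_{j_0}$. Let $a_j$ be the distance from $e$ to $FR_j$ at the beginning of stage $j$. Then $a_{j_0}=0$, and (20) gives $a_{j+1}^2\le a_j^2+C/j^2$ whenever $a_j\le1$. By induction, $a_j^2\le C/j_0$ for all $j$, if $j_0$ is large. On the other hand, (5) yields
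$$\|(FR_j)_1'\|_{L^2}=\tfrac12\|P(\partial)R_j\|_2\longrightarrow\tfrac12\|R''\|_2>0 .$$
For $j_0$ large, the first component of $e(t_{2n})$ therefore does not tend to zero in $H^1$.

Let $\mathcal N$ be the set of initial data in $\mathcal H$ for which this first component does tend to zero along $\theta^*$. It is a linear subspace, and it is closed because the propagators are contractions. We have shown that $\mathcal N\ne\mathcal H$.

**Step 2: an arbitrary source.** Let $e_0=(-q,0,0,0)\neq0$ and $\delta>0$. Let $\mathcal U$ be the set of propagators of a forward sweep followed by a backward sweep, each with delay at most $\delta$. We claim that the vectors $Ue_0$, $U\in\mathcal U$, span a dense subspace of $\mathcal H$.

Suppose that $g$ is orthogonal to all of them. Let $V(s',s)$ be the propagator for the regular clock $\theta_0$ on $[0,2T]$, and let $c_s=c(\theta_0(s))$. Equation (3) also makes sense when the clock pauses. A pause of length $p$ at time $s$ has the propagator
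$$I-\alpha\langle c_s,\cdot\rangle c_s,\qquad \alpha=(1-e^{-\gamma_2p})/\gamma_2 .$$
A pause at an interior point is a uniform limit of small oscillations of the same duration. By Duhamel's formula, the propagators then converge in norm. So $g$ is also orthogonal to the vector obtained from $e_0$ by inserting sufficiently short pauses at times $s_1<\dots<s_k$ in $(0,2T)\setminus\{T\}$.

This scalar product is a polynomial in $\alpha_1,\dots,\alpha_k$ that vanishes on an open set. Its coefficient of $\alpha_1\cdots\alpha_k$ is therefore zero:
$$
\langle g,V(2T,s_k)c_{s_k}\rangle\ \prod_{l=1}^{k-1}\langle c_{s_{l+1}},V(s_{l+1},s_l)c_{s_l}\rangle\ \langle c_{s_1},V(s_1,0)e_0\rangle=0 .
$$
The last factor is nonzero for some $s_1\in(0,T)$. Otherwise $V(s,0)e_0=e_0$ on $[0,T]$ and $\Psi e_0=0$, contrary to Proposition 2. The middle factors are close to $\gamma_2$ when consecutive times are close, uniformly in these times. Joining $s_1$ to any $s\in(T,2T)$ by a fine enough chain, we obtain
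$$\langle V(2T,s)^*g,c_s\rangle=0,\qquad T<s<2T .$$
The vector $g(s)=V(2T,s)^*g$ solves $\dot g=\langle c_s,g(s)\rangle c_s$, so it equals $g$ on $[T,2T]$. Then $\Psi g=0$ on $(0,T)$, and $g=0$. This proves the claim.

As $\mathcal N$ is a proper closed subspace, some $U\in\mathcal U$ has $Ue_0\notin\mathcal N$. Let $\theta$ consist of the two corresponding sweeps, followed by $\theta^*$. By Proposition 1, $\hat q_n\not\to q$ in $H^1$ for this clock.

**Step 3: delays and turns.** Let $\Phi(n)=n^{-1/4}\log^{15}(n+1)$. This function is positive and eventually decreasing, so $\Phi(n')\le C\Phi(n)$ whenever $1\le n\le n'$.

Since $n_j$ is comparable to $256^jj^{-16}$, every sweep of stage $j$ has index $n\le C\,256^jj^{-16}$. For such a sweep, $4^{-j}j^{19}\le C\Phi(n)$, and (19) gives
$$\delta_n\le C\Phi(n)/j_0 .$$
Choose $j_0\ge C/\varepsilon$ in Step 1, and then $\delta\le\varepsilon\min(\Phi(1),\Phi(2))$ in Step 2. The bound on the delays then holds for all $n\ge1$.

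Finally, a sweep of stage $j>j_0$ has index $n\ge n_{j-1}$, so $j\le C\log n$. By (19), $m_n=O(\log^{20}n)$. ∎

## V. CONCLUDING REMARKS

**Remark 2.** The obstruction comes from the smoothing of the output by the oscillator. If (3) were exactly observable, that is, if $\|f\|\le C\|\Psi f\|_2$, then (10) would give geometric convergence for every clock with bounded delays.

**Remark 3.** The results can also be read as statements about gains. Keep the regular clock, and replace $\gamma_2$ in the $n$-th sweep by $\gamma_2N_n(\theta(t))$, where $N_n\ge1$ is a step function. In the boundary condition of (2), the gain goes under the integral. A change of time then gives (3) for monotone sweeps with occupation functions $N_n$. The proofs use the clock only through these functions and through the uniform approximation of pauses. So Theorems 1 and 2 hold with $\delta_n=\int_0^T(N_n-1)$ and $m_n=\sup N_n-1$. Thus *increasing* the gain, by amounts that tend to zero in $L^1(0,T)$, can destroy convergence in $H^1$.

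We have not determined the critical powers of the logarithm. Theorems 1 and 2 place them between $7/4$ and $15$ for the delays, and between $1$ and $20$ for the number of turns.
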